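# A Randomness Threshold for Projection-free Learning with Membership Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization with a membership oracle relies on a randomized subroutine that turns $\tilde O(d)$ queries into a subgradient of the Minkowski functional. Lu, Brukhim, Gradu and Hazan [LBGH23] removed the randomness for sets with a smooth boundary, and so obtained adaptive regret bounds that hold surely.

We determine how much randomness general convex sets require, when the oracle has polylogarithmic precision and resolves borderline queries adaptively. One seed of $\tilde O(d)$ bits gives an $\tilde O(d)$-query subroutine that works at all inputs simultaneously. This yields near-optimal adaptive regret on every convex body, even if the adversary knows the seed. With $d/\mathrm{polylog}(d)$ random bits, every algorithm needs $\tilde\Omega(d^2)$ queries, which is as many as suffice with no randomness at all. We also show that linear optimization in $\tilde O(d^2)$ membership queries requires $\tilde\Theta(d)$ random bits.

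## 1 Introduction

We study online convex optimization over a set $\mathcal K\subset\mathbb R^d$ that can be accessed only through membership queries. In this model, near-optimal regret [Mha22] and adaptive regret [LBGH23] are attainable with $\tilde O(d)$ queries per round. Both results use the method of [LSV18], which takes finite differences at a randomly perturbed point.

That method draws $\tilde O(d)$ fresh random bits per call, and its error has no uniform bound. The main technical result of [LBGH23] is a deterministic substitute for smooth sets, which they extend to polytopes with known constraints. We ask what is possible for general convex sets, and how many random bits it takes.

### 1.1 Summary of results

Our first result is a coordinate ascent algorithm that computes a subgradient of the Minkowski functional. Its output is always correct, and it never makes more than $\tilde O(d^2)$ queries. For every $\mathcal K$, all but a $2^{-d}$ fraction of its $\tilde O(d)$-bit seeds make it stop after $\tilde O(d)$ queries on *every* input (Theorem 3). One public seed therefore serves all rounds of an online algorithm (Theorem 4).

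Our main result is that somewhat shorter seeds give no polynomial saving (Theorem 6). With $R\le d/\mathrm{polylog}(d)$ random bits, minimizing a linear function to accuracy $\varepsilon$ takes
$$\tilde\Omega\Big(d^2\min\Big\{\frac1{\varepsilon^2},\ \frac d{R+1}\Big\}\Big)$$
queries, and computing one subgradient takes $\tilde\Omega(d^2)$. In particular, the $\tilde O(d^2)$ query bound of [LSV18] for optimization cannot be achieved with $d^{0.99}$ random bits.

| Source | Set | Queries per round | Random bits in $T$ rounds | Regret bound holds |
|---|---|---|---|---|
| [Mha22], [LBGH23] | any | $\tilde O(d)$ | $\tilde O(dT)$ | in expectation |
| [LBGH23] | smooth | $\tilde O(d)$ | $0$ | surely |
| This paper | any | $\tilde O(d)$ | $\tilde O(d)$ | surely |
| This paper | any | $\tilde O(d^2)$ | $0$ | surely |
| This paper, lower bound | worst case | $\tilde\Omega(d^2)$ | $d/\mathrm{polylog}(d)$ | with constant probability |

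*Table 1: The cost of near-optimal regret. In the third row, the query bound holds for all rounds at once with probability $1-2^{-d}$.*

The lower bound concerns weak membership oracles. The oracle may give either answer at points extremely close to the boundary, and its choice there may depend on earlier queries. It does not see the random bits.

### 1.2 Related work

Adaptive regret was introduced in [HS09] and strengthened in [DGSS15, JOWW17]. Projection-free online learning began with linear optimization oracles [HK12]. For these, [GK22] obtained $O(T^{3/4})$ adaptive regret, and this rate is optimal in high dimension [WGKT26]. The membership approach was developed in [LK19, Mha22, LBGH23].

**Optimization from membership and evaluation queries.** Deterministic polynomial reductions go back to [NY83, GLS88]. The randomized method of [LSV18] needs $\tilde O(d)$ queries for separation and $\tilde O(d^2)$ for optimization, and the latter bound is nearly optimal [Vem26]. With exact function values, the deterministic complexity of convex minimization is $\tilde\Theta(d^2)$ [Pro96, Ker26]; see [ZZQL26] for randomized algorithms. We know of no earlier result on the number of random bits these problems require. A polynomial lower bound for deterministic algorithms, combined with enumeration of seeds, could only give $R=\Omega(\log d)$.

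**Techniques.** Moving uphill to find a cut is in the spirit of the pyramid construction of [NY83]. Our tests of doubling size with shifting thresholds follow the biased-coin method of [GM16], and reusing one seed through a union bound follows [Adl78]. The lower bound answers queries by upper-tail statistics, as does the resisting oracle of [Ker26]. It also combines Brouwer's theorem with fine randomized rounding, a device used for calibration in [KF08].

## 2 Preliminaries

In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal K$ and then observes a convex loss $f_t$. We write $\mathcal B$ for the Euclidean unit ball. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors.

### 2.1 Adaptive regret

For an interval $I\subseteq[1,T]$, let
$$\mathrm{Regret}(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal K}\sum_{t\in I}f_t(u).$$
An adaptive guarantee bounds this quantity on all intervals.

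### 2.2 Optimization oracles

The Minkowski functional of $\mathcal K$ is $\gamma(x)=\inf\{c>0:x\in c\mathcal K\}$.

A **$b$-bit membership oracle** answers *yes* if $\gamma(x)\le1-2^{-b}$ and *no* if $\gamma(x)\ge1+2^{-b}$. Otherwise its answer is an arbitrary function of the queries made so far.

An **$\varepsilon$-subgradient at $x$** is a vector $s$ such that
$$\langle s,u\rangle\le1\ \text{ for all }u\in\mathcal K,\qquad \langle s,x\rangle\ge\gamma(x)-\varepsilon .$$
Every $s\in\partial\gamma(x)$ satisfies this with $\varepsilon=0$.

An **algorithm with $R$ random bits** is a family of $2^R$ deterministic algorithms, indexed by a uniformly random seed. Computation between queries is unrestricted.

### 2.3 Assumptions

**Assumption 1.** The set $\mathcal K$ is closed and convex, $d\ge2$, and $r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$ for known $r,D$. We put $\kappa=D/r$.

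Under this assumption $\gamma$ is convex and $1/r$-Lipschitz.

**Assumption 2.** The losses are $\lambda$-strongly convex on $\mathcal K$ for a known $\lambda\ge0$. Their observed subgradients have norm at most $G$.

## 3 Computing Subgradients from a Single Seed

In Sections 3 and 4 we rescale so that $r=1$. Fix $\varepsilon\in(0,1)$ and set
$$\Lambda=\log\frac{2d\kappa}{\varepsilon},\quad \varepsilon'=\frac{\varepsilon}{4\kappa^2\sqrt d},\quad J=\lceil\log_2d\rceil,\quad\Delta=\frac1{32J},\quad P=(J+1)\Big\lceil\log_2\frac1{\varepsilon'}\Big\rceil .$$
Let $\beta$ be the largest power of two not exceeding $\min\{2^{-13}/d,\ \varepsilon'/8\}$.

The algorithm keeps an estimate $g_i$ and a tolerance $\tau_i$ for each partial derivative. In a phase with step $h$, tolerance $\tau$ and starting point $y_0$, it uses
$$w_i(y)=\frac{\gamma(y+he_i)+\gamma(y-he_i)-2\gamma(y)}{\tau h},\qquad
\Psi(y)=\frac{\gamma(y)-\gamma(y_0)-\langle g,y-y_0\rangle}{\tau h}-\frac{\|y-y_0\|^2}{128h^2}.$$
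If $w_i$ is small, a finite difference determines the $i$th derivative. If it is large, a step along $\pm e_i$ increases the bounded potential $\Psi$. A tilde marks a quantity computed from estimates of $\gamma$, and negative values of $\tilde w_i$ are replaced by $0$.

> **Algorithm 1: Subgradient by coordinate ascent**
>
> 1. Input: $x\in\kappa\mathcal B$ and a seed. Set $g=0$ and all $\tau_i=1$. Let $y$ be a nearest point to $x$ in $\beta^{2P}\mathbb Z^d$.
> 2. For phases $p=1,2,\dots$, while $\tau:=\max_i\tau_i>\varepsilon'$:
>    - **(a)** Set $V=\{i:\tau_i=\tau\}$, $h=\beta^{2p}$ and $y_0=y$. Rewind the seed.
>    - **(b)** *Visit $y$:* run tests $j=0,\dots,J$ until one fails. For $j<J$, the sample is the next $2^j$ coordinates that the seed selects from $V$. For $j=J$, it is all of $V$. Test $j$ fails if the sample average of $\tilde w_i(y)$ exceeds $\frac1{16}+j\Delta$.
>    - **(c)** If a test fails, take a sampled $i$ with $\tilde w_i(y)>\frac1{16}$. Move to whichever of $y\pm he_i$ has larger $\tilde\Psi$, and return to (b).
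>    - **(d)** Otherwise, for each $i\in V$ with $\tilde w_i(y)\le\frac14$ in test $J$, set $g_i=\frac{\tilde\gamma(y+he_i)-\tilde\gamma(y-he_i)}{2h}$ and $\tau_i=\tau/2$.
> 3. Return $g/(1+\kappa\sqrt d\,\varepsilon')$.

Let $M=\lceil Cd\Lambda^3/\Delta^2\rceil$ for a large constant $C$. The seed consists of $2M+4d$ independent uniform integers with $\lceil\log_2(16d/\Delta)\rceil$ bits each. An integer selects an element of $V$ by its residue modulo $|V|$. A phase that exhausts the seed reads it again from the beginning.

### 3.1 Properties of the ascent

The next two lemmas hold for every seed. Their proofs are in the appendix.

**Lemma 1.** *If $\|y\|\le2\kappa$, then $b$ queries to a $b$-bit oracle determine $\gamma(y)$ to within $4\kappa2^{-b}$.*

We choose $b=O(\Lambda^3)$ so that this error is at most $\Delta\varepsilon'\beta^{2P}/16$. In each of the first $P$ phases the error is then at most $\Delta\tau h/16$, so $|\tilde w_i-w_i|\le\Delta/4$.

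**Lemma 2.** *Algorithm 1 has at most $P$ phases, each with at most $2^{11}d$ moves. It evaluates $\gamma$ only in $2\kappa\mathcal B$, and $w_i(y)\in[0,2]$ for every visited $y$ and every $i\in V$. Its output is an $\varepsilon$-subgradient at $x$.*

## 4 Query Guarantees and Analysis of Algorithm 1

**Theorem 3.** *Under Assumption 1, Algorithm 1 uses a seed of $O(d\Lambda^6)$ bits and an $O(\Lambda^3)$-bit oracle.*

1. *For every seed, it returns an $\varepsilon$-subgradient after $O(d^2\Lambda^5)$ queries.*
2. *With probability at least $1-2^{-d}$, the seed is such that the algorithm makes $O(d\Lambda^{10})$ queries for every input and every valid sequence of oracle answers.*

*Proof.* A visit uses $O(d)$ evaluations of $\gamma$, and $P=O(\Lambda^2)$. So the first claim follows from Lemmas 1 and 2.

Give weight $2^j$ to a visit that fails at test $j$. Such a visit examines fewer than $2^{j+1}$ coordinates. If the failed visits of every phase have total weight below $M$, the number of queries is $O(PMb)=O(d\Lambda^{10})$.

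Suppose instead that the weight reaches $M$ in some phase of some execution. Record $p,\tau,V,y_0$, and the failed test and the move of each visit until the weight first reaches $M$. By Lemma 2, the number of possible records is at most
$$P^2\cdot2^d\cdot(5\kappa\beta^{-2P})^d\cdot\big(2d(J+1)+1\big)^{2^{11}d}=e^{O(d\Lambda^3)}.$$
A record determines the visited points and the seed positions read by each test. These positions are distinct, because the recorded weight is less than $M+2d$.

Fix a record, and in it a visit to $y$ that fails at test $j\ge1$. Let $A_j$ be the average of the true values $w_i(y)$ over the sample of test $j$. Test $j-1$ passed and test $j$ failed, so
$$A_j-A_{j-1}\ge\Delta/2. \tag{1}$$
For a fixed record, this event depends only on the seed.

The expectation of each sample average is within $\Delta/8$ of the uniform average over $V$. Hence (1) forces an upward deviation of $A_j$, or a downward deviation of $A_{j-1}$, of at least $\Delta/8$. The average $A_J$ is not random. By Hoeffding's inequality, (1) has probability at most $2\exp(-2^j\Delta^2/256)$. For $j=0$ this expression exceeds $1$, so we may use it for every visit.

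Different visits read disjoint parts of the seed. A fixed record is therefore compatible with the seed with probability at most $2^{2^{11}d}\exp(-M\Delta^2/256)$. For large $C$, a union bound over records gives $2^{-d}$. ∎

**Remark.** Algorithm 1 can supply the cuts of the center-of-gravity method [NY83]. At a centroid $y$, either $\langle s,y\rangle>1$ and $s$ separates $y$ from $\mathcal K$, or $y/(1+\varepsilon)\in\mathcal K$ and the objective gives the cut. Linear optimization thus takes $\tilde O(d^2)$ queries with $\tilde O(d)$ random bits in total, and $\tilde O(d^3)$ queries with none.

## 5 Adaptive Regret Guarantees from a Single Seed

We combine Algorithm 1 with the reduction to a ball from [Mha22] and the Minkowski penalty of [LBGH23].

> **Algorithm 2: Online learning with one seed**
>
> 1. Input: an online algorithm $\mathcal A$ on $D\mathcal B$ and an accuracy $\varepsilon$. Set $a=GD+2\lambda D^2$ and draw one seed.
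> 2. For $t=1,\dots,T$:
>    - **(a)** Receive $y_t$ from $\mathcal A$ and compute an $\varepsilon$-subgradient $s_t$ at $y_t$ by Algorithm 1.
>    - **(b)** Play $x_t=y_t/c_t$, where $c_t=\max\{1,\langle s_t,y_t\rangle+\varepsilon\}$. Observe $g_t\in\partial f_t(x_t)$.
>    - **(c)** Give $\mathcal A$ the loss $\hat f_t(u)=\langle g_t+a\mathbf 1[c_t>1]s_t,\,u-y_t\rangle+\frac\lambda2\|u-y_t\|^2$.

**Theorem 4.** *Under Assumptions 1 and 2, let $T\ge2$ and $\varepsilon=1/T$. There is a choice of $\mathcal A$ such that, for every seed, Algorithm 2 plays in $\mathcal K$ and satisfies on every interval*
$$\mathrm{Regret}(I)=\begin{cases}O\big(\kappa GD\sqrt{|I|\log T}\big)&\text{if }\lambda=0,\\[2pt] O\big(\kappa^2(G+\lambda D)^2\lambda^{-1}\log^2T\big)&\text{if }\lambda>0.\end{cases}$$
*Every round uses $\tilde O(d^2)$ queries. With probability at least $1-2^{-d}$, every round uses $\tilde O(d)$ queries, even if the losses and the oracle depend on the seed.*

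**Lemma 5.** *We have $x_t\in\mathcal K$, and $f_t(x_t)-f_t(u)\le\hat f_t(y_t)-\hat f_t(u)+a\varepsilon$ for all $u\in\mathcal K$.*

*Proof of Theorem 4.* Since $\|s_t\|\le1/r$, the loss $\hat f_t$ is $\hat G$-Lipschitz on $D\mathcal B$ with $\hat G=4\kappa(G+\lambda D)$. For such losses there are deterministic algorithms whose regret on every interval is $O(\hat GD\sqrt{|I|\log T})$ [JOWW17], or $O(\hat G^2\lambda^{-1}\log^2T)$ under $\lambda$-strong convexity [HS09]. Sum Lemma 5 over $I$ and apply Theorem 3. ∎

## 6 A Lower Bound on the Number of Random Bits

**Theorem 6.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $0<\varepsilon\le1/100$, and let $b,R$ be integers with $\log_2d\le b\le c\sqrt d$ and $0\le R\le cd/b^2$. Consider an algorithm with $R$ random bits that makes at most*
$$c\,\frac{d^2}{b^4}\,\min\Big\{\frac1{\varepsilon^2},\ \frac d{R+\log d}\Big\}$$
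*queries. Then there are a convex body $\mathcal B\subseteq\mathcal K\subseteq5\mathcal B$ and a $b$-bit oracle for it such that, with probability at least $1-3/d$, the algorithm fails to output a point of $\mathcal K$ whose last coordinate is within $\varepsilon$ of the minimum.*

For polylogarithmic $b$ and $\varepsilon=d^{-1/2}$, an algorithm with $\tilde O(d^2)$ queries must therefore use $\tilde\Omega(d)$ random bits. This matches the remark in Section 4.

**Corollary 7.** *After decreasing $c$, the following hold for the same $d,b,R$ and the same class of bodies.*

1. *For some constant $\varepsilon_0>0$, computing an $\varepsilon_0$-subgradient with success probability $2/3$ and $R$ random bits requires $\Omega(d^2/b^4)$ queries.*
2. *Suppose a learner uses at most $R$ random bits and $Q$ queries in its first $T$ rounds, where $1\le Q\le cd^3/(b^4(R+\log d))$. On some instance with a fixed $1$-Lipschitz linear loss, its regret over these rounds is $\Omega\big(T\min\{1,\,d/(b^2\sqrt Q)\}\big)$ with probability at least $1-3/d$.*

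*Proof.* Let every loss be the last coordinate. The average of the first $T$ plays lies in $\mathcal K$, and its error is the regret divided by $T$. Theorem 6 gives the second claim.

For the first, run Algorithm 2 for $T_0$ rounds, with online gradient descent [Zin03] as $\mathcal A$ and independent calls to the given subgradient routine. All calls succeed with probability at least $(2/3)^{T_0}$. By Lemma 5, the average play then has error $O(T_0^{-1/2}+\varepsilon_0)$. This is below $1/100$ for suitable constants $T_0,\varepsilon_0$, so Theorem 6 applies. ∎

### 6.1 Answering all seeds at once

The hard body is a truncated epigraph of a convex function of $n=d-1$ variables, so we first consider value queries. A *strategy* is a deterministic rule that adaptively queries points of the unit ball of $\mathbb R^n$ and receives real answers.

If the query $x$ receives the answer $F$, its *plane* is the affine function $\ell(v)=\langle v,x\rangle-F$. A vector $a$ is a possible subgradient at $x$ exactly when $\ell$ is the highest plane at $a$. Our aim is to keep each plane nearly highest on a very large set of vectors.

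Fix a small constant $c_1>0$ and put
$$m=\lfloor c_1d/b^2\rfloor,\qquad\delta=2^{-7b},\qquad\omega=\delta^2,\qquad S=7b+2 .$$
Let $\mu$ be the uniform measure on $\Omega=\{\pm1/\sqrt n\}^n$. Write $\nu(u)$ for the expectation of a function $u$ under $\nu$. Let $\mathcal P(p)$ be the set of probability measures $\nu\le\mu/p$.

For a finite nonempty set $L$ of functions on $\Omega$, put $L(\nu)=\max_{u\in L}\nu(u)$. Let $L+e$ be the set obtained by adding $e$ to every member. We say that $L$ *dominates* $L'$, written $L\succeq L'$, if $L(\nu)\ge L'(\nu)$ for all probability measures $\nu$. By the minimax theorem, $L$ dominates a single function $\ell$ exactly when some convex combination of its members is pointwise at least $\ell$.

A *list* is such a set $L$ with $L\succeq0$ and all members at least $-2$. A *ladder* is a sequence of lists $L_0,\dots,L_S$ with
$$|L_s|\le1+m(S-s),\qquad L_s+2^s\delta\succeq L_{s+1}. \tag{2}$$
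We set $L_{S+1}=L_S+4$, so the second condition also holds for $s=S$.

A ladder bounds the planes from above at $S+1$ resolutions, with shorter lists at coarser resolutions. New planes enter the fine lists exactly, and enter the coarse lists through corrections of very small mass.

**Lemma 8.** *Let $\Sigma$ be a finite nonempty family of strategies making $N$ queries each, and let $H\ge\lceil N/m\rceil+\lfloor\log_2|\Sigma|\rfloor$ be an integer. Let $q>0$ and $p=q|\Sigma|$. Let $\mathcal L$ be a family of at most $d^2-mH$ ladders, in which some list satisfies $L(\mu)\le1-p$.*

*Then all $N|\Sigma|$ queries can be answered in $[-1,1]$, each answer depending only on the sequence of queries its strategy has made so far, so that the following hold.*

- *(a) There is $e\ge0$ with $\mu(e)\le p$ such that $L+e$ dominates every plane, for every list $L$ in $\mathcal L$.*
- *(b) Each query has a witness $(W,\nu)$. Here $\nu\in\mathcal P(q\omega^{(S+3)H})$, and $W$ is a list of size at most $1+mS$ that dominates every plane and some list in $\mathcal L$.*
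- *(c) Define the slack of a query with plane $\ell$ as $W(\nu)-\nu(\ell)\ge0$. The slacks sum to at most $3\delta HN|\Sigma|$.*

The important feature is that $N/m$ and $\log_2|\Sigma|$ are added in $H$. Answering the seeds one after another would lose a factor $|\Sigma|$. The proof instead uses a fixed point to find a common correction, above which different groups of seeds can be answered independently with little interference.

The second lemma turns a witness into a subgradient that is correlated with a random direction.

**Lemma 9.** *Let $\ell\le2$ on $\Omega$ be affine, let $W$ be a list of size at most $d$, and let $\nu\in\mathcal P(p_*)$ satisfy $W(\nu)\le\nu(\ell)+\theta$, where $0\le\theta\le1/2$. Draw $\sigma\sim\mu$. Except with probability $5\delta^{-2|W|-1}p_*^{-1}e^{-n/16}$, there is a vector $a$ with $\|a\|\le1$ and $\langle a,\sigma\rangle\ge1/2$ such that*
$$\ell'(a)\le\ell(a)+\theta+6\delta\quad\text{for every affine }\ell'\text{ dominated by }W .$$

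### 6.2 Proof of Theorem 6

Choose a small constant $c_2>0$, and take $c$ small relative to $c_1$ and $c_2$. Put
$$k=\Big\lfloor\min\Big\{\frac{1}{10^4\varepsilon^2},\ \frac{c_2d}{R+\log d}\Big\}\Big\rfloor,\qquad\alpha=\frac1{10\sqrt k},\qquad\theta=2^{-2b},\qquad\zeta=\theta+6\delta .$$
For large $d$ we have $1\le k\le d$, $m\ge\max\{2,R\}$ and $\zeta<\min\{2^{-b},\alpha/16\}$. Treat the output as one more query, and pad every run to $k$ stages of $m^2$ queries.

Draw $\sigma_1,\dots,\sigma_k$ independently from $\mu$, and let $z_i=-\alpha(\sigma_1+\dots+\sigma_i)$. We build convex functions $\phi_0\le\dots\le\phi_k$ on $\mathbb R^n$, starting from $\phi_0=-1$. We also build functions $u_i,e_i$ on $\Omega$, starting from $u_0=e_0=0$.

**Stage $i$.** Stop if $\|z_{i-1}\|>1$. Otherwise define
$$\pi_i(v)=\langle v,z_{i-1}\rangle-\alpha/8,\qquad u_i=\max\{u_{i-1}+e_{i-1},\ \pi_i\}.$$
Each seed, continued from the previous stage, defines a strategy as follows.

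- A membership query $(x,\xi)\in\mathbb R^n\times\mathbb R$ with $\|x\|>1$ or $\xi>1$ is answered *no*, and the strategy queries $0$.
- For any other membership query, the strategy queries $x$ and receives $F$. The membership answer is *yes* exactly when $\xi+3\ge\max\{F,\phi_{i-1}(x)\}$.

Apply Lemma 8 to these $2^R$ strategies, with $N=m^2$, $H=2m$, $p=\delta$, and one ladder whose lists all equal $\{u_i\}$. Let $e_i$ be the correction in part (a). Then $u_i+e_i$ lies above all planes of stages $1,\dots,i$.

Hoeffding's inequality gives $\mu(\max\{\pi_i,0\})\le e^{-n\alpha^2/128}$. By induction and the choice of $c_2$,
$$\mu(u_i)+\delta\le k\big(\delta+e^{-n/(12800k)}\big)\le\alpha/16 .$$
This verifies the hypothesis of Lemma 8. It also shows that every answer satisfies
$$F=-\mu(\ell)\ge-\mu(u_i+e_i)\ge-\alpha/16. \tag{3}$$

Call a query *good* if its slack is at most $\theta$. The answers and witnesses of this stage are independent of $\sigma_i$. Apply Lemma 9 with $\sigma_i$ to every good query, and stop if some application fails.

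For a good query $x$ with answer $F$, plane $\ell$ and resulting vector $a$, define
$$\psi(y)=\langle a,y\rangle-\ell(a).$$
Its witness dominates the planes of this stage and $u_i$. It therefore also dominates $0$, $\pi_i$ and all earlier planes. Hence
$$\psi(x)=F,\qquad\psi(x')\le F'+\zeta,\qquad\psi(0)\le\zeta,\qquad\psi(z_{i-1})\le\alpha/8+\zeta, \tag{4}$$
where $(x',F')$ is any query and answer of any seed in stages $1,\dots,i$. Let $\phi_i$ be the maximum of $\phi_{i-1}$ and these functions $\psi$.

**Fixing the directions.** There are at most $2^Rd^3$ queries in total. We exclude three events.

- Some $\|z_i\|$ exceeds $1$. By Doob's inequality, this has probability at most $\mathbb E\|z_k\|^2=1/100$.
- Some application of Lemma 9 fails. Since $|W|=O(bm)$ and $\log(1/p_*)=O(b^2m)$, this has probability at most $\exp(O(b^2m)-n/16)$. This is below $1/10$ for small $c_1$.
- Some vector $a$ from a stage $i$ has $\langle a,\sigma_{i+1}+\dots+\sigma_k\rangle<-1/8$. By Hoeffding's inequality, this has probability at most $2^Rd^3e^{-n/(128k)}$. This is below $1/10$ for small $c_2$.

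Fix an outcome that avoids all three, and put $\phi=\phi_k$. By (4), each $\psi$ satisfies $\psi(z_k)\le\alpha/8+\zeta-\alpha/2+\alpha/8$. Thus
$$\phi(z_k)\le-3\alpha/16. \tag{5}$$

**The body and the oracle.** On the unit ball, $-1\le\phi\le1+\zeta$. So the convex set
$$\mathcal K=\{(x,\xi):\ \|x\|\le1,\ \ \phi(x)-3\le\xi\le1\}$$
lies between $\mathcal B$ and $5\mathcal B$.

Call a seed good if all its queries are good. By Lemma 8(c) and Markov's inequality, the fraction of other seeds is at most $3\delta Hm^2k/\theta\le3d^42^{-5b}\le3/d$.

At a good query of stage $i$, (4) gives
$$0\le\phi(x)-\max\{F,\phi_{i-1}(x)\}\le\zeta .$$
So every *no* given to a good seed is truthful, and every *yes* concerns a point within distance $\zeta<2^{-b}$ of $\mathcal K$. These are valid $b$-bit answers.

Seeds that have made the same queries have received the same answers. We may therefore let the oracle follow the constructed answers on all prefixes of good runs, and answer truthfully elsewhere.

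If a good seed outputs a point of $\mathcal K$, then by (3) and (4) its last coordinate is at least $-3-\alpha/16$. By (5), the minimum is at most $-3-3\alpha/16$. The gap is at least $\alpha/8=1/(80\sqrt k)>\varepsilon$. ∎

## 7 Conclusion

With a weak membership oracle, the cost of a subgradient falls from $\tilde\Theta(d^2)$ to $\tilde O(d)$ queries as the number of random bits passes $\tilde\Theta(d)$. Above this threshold, one public seed gives sure adaptive regret bounds on every convex body.

We have not optimized the logarithmic factors, and two questions remain open. One is whether the lower bound holds for oracles whose borderline answers depend only on the current query. The other is the exact cost of high-accuracy optimization below the threshold, which lies between $\tilde\Omega(d^3/(R+1))$ and $\tilde O(d^3)$.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Bisect $[0,2\kappa]$ for $b$ steps, querying $y/c$ at each midpoint $c$. The final interval $[l,u]$ has length $2\kappa2^{-b}$ and satisfies $l(1-2^{-b})\le\gamma(y)\le u(1+2^{-b})$. Return its midpoint. ∎

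### A.2 Proof of Lemma 2

We maintain the following invariant. At the start of phase $p$, every subgradient $s$ of $\gamma$ at a point within distance $\beta^{2p-1}=h/\beta$ of $y_0$ satisfies $|s_i-g_i|\le\tau_i$ for all $i$. It holds initially because $\gamma$ is $1$-Lipschitz.

**Number of moves.** Since $h/\beta\ge2^{13}dh$, the first $2^{11}d+1$ moves and their evaluations stay in this ball. There, convexity and the invariant give $w_i\in[0,2]$ for $i\in V$. For $y=y_0+hz$ with $z$ supported on $V$, they also give
$$\Psi(y)\le\sum_{i\in V}\big(|z_i|-z_i^2/128\big)\le32d .$$
The two candidate moves change $\Psi$ by $w_i/2-1/128$ on average, and $w_i\ge1/16-\Delta/4$. Choosing between them by estimated values loses at most $\Delta/8$. As $\Delta\le1/32$, each move gains at least $1/64$. Since $\Psi(y_0)=0$, there are at most $2^{11}d$ moves.

**End of a phase.** Let $y$ be the last point visited. The ball of radius $\beta h$ around $y$ lies in the previous ball, so the invariant persists for the coordinates that are not updated.

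Let $s$ be a subgradient at a point of the new ball, and let $D_i$ be the true central difference at $y$. Convexity and the Lipschitz bound give
$$\pm hs_i\le\gamma(y\pm he_i)-\gamma(y)+2\beta h=\pm hD_i+\tau hw_i/2+2\beta h .$$
For an updated coordinate, $w_i\le1/4+\Delta/4$ and $|g_i-D_i|\le\Delta\tau/16$. Also $2\beta\le\tau/4$. Hence $|s_i-g_i|\le\tau/2$, which restores the invariant.

Since test $J$ passed, the nonnegative numbers $\tilde w_i$ average at most $3/32$ over $V$. So at least half of $V$ is updated. Each value of $\tau$ therefore lasts at most $J+1$ phases, and there are at most $P$ phases.

**Output.** The balls are nested, so every evaluated point is within $2\beta$ of $x$. Take $s\in\partial\gamma(y)$ at the final point. Then $\langle s,u\rangle\le1$ on $\mathcal K$, $\langle s,x\rangle\ge\gamma(x)-4\beta$, and $\|s-g\|\le\sqrt d\,\varepsilon'$.

Put $\rho=\kappa\sqrt d\,\varepsilon'$. Then $\langle g,u\rangle\le1+\rho$ on $\mathcal K$ and $|\langle g,x\rangle|\le\kappa+\rho$. Therefore
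$$\frac{\langle g,x\rangle}{1+\rho}\ge\gamma(x)-4\beta-\rho-\kappa\rho\ge\gamma(x)-\varepsilon .\qquad∎$$

### A.3 Proof of Lemma 5

We drop the index $t$. Since $c\ge\gamma(y)$, we have $x\in\mathcal K$. Strong convexity gives
$$f(x)-f(u)\le\langle g,x-u\rangle-\tfrac\lambda2\|x-u\|^2 ,$$
which proves the claim when $c=1$.

If $c>1$, then $\|y-x\|\le(c-1)D$. Replacing $x$ by $y$ changes the right side by at most $(G+2\lambda D)(c-1)D=a(c-1)$. Finally, $c-1\le\langle s,y-u\rangle+\varepsilon$. ∎

### A.4 Proof of Lemma 8

We first record a fact about corrections.

**Claim.** *Let $L$ be a list, $\ell\le2$ and $0<p\le1$. If $\nu(\ell)\le L(\nu)$ for all $\nu\in\mathcal P(p)$, then $L+e\succeq\ell$ for some $e\ge0$ with $\mu(e)\le4p$.*

By the minimax theorem, some convex combination $u$ of $L$ has $\nu(\ell-u)\le0$ for all $\nu\in\mathcal P(p)$. The set $\{\ell>u\}$ has measure less than $p$, since otherwise conditioning $\mu$ on it would violate this inequality. So $e=\max\{\ell-u,0\}\le4$ proves the claim.

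We now argue by induction on $H$. If $N=0$, take $e=0$. Assume $N\ge1$, so that $H\ge1$.

**Step 1: one batch.** Put $p_s=p\,\omega^{s+1}$ and define
$$F(x)=\max\big\{\nu(\langle\cdot,x\rangle)-L_s(\nu)\ :\ (L_0,\dots,L_S)\in\mathcal L,\ \ 0\le s\le S,\ \ \nu\in\mathcal P(p_s)\big\}.$$
Every list dominates $0$, so $F\le1$. Taking $\nu=\mu$ and the list in the hypothesis gives $F\ge-1$. The plane $\ell_x=\langle\cdot,x\rangle-F(x)$ thus takes values in $[-2,2]$ on $\Omega$. By definition,
$$\nu(\ell_x)\le L_s(\nu)\quad\text{for every ladder, every }s\le S\text{ and every }\nu\in\mathcal P(p_s). \tag{6}$$

Start with all strategies and repeat the following $\min\{m,N\}$ times. Choose a most popular next query $x$ among the remaining strategies, and answer it by $F(x)$. The strategies with a different next query leave, grouped by that query. Call the chosen queries the *batch*, and let $X$ be the set of their planes.

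The groups that left, together with the group remaining at the end, partition $\Sigma$ into families $\Sigma_1,\Sigma_2,\dots$. A group that left has size at most $|\Sigma|/2$. The remaining group has $\max\{N-m,0\}$ queries to go. So every group satisfies the condition on $H$ with $H-1$ in its place.

Different groups have different query sequences at all their unanswered queries. We may therefore answer them separately.

**Step 2: new ladders.** By (6) and the claim, each ladder, level $s$ and plane in $X$ have a correction of mass at most $4p_s$. Let $e_0$ be the sum of all these corrections. Then $\mu(e_0)\le8d^3\omega p\le p/4$.

For a batch query $x$, let the ladder $(L_i)$, the level $s$ and the measure $\nu_x$ attain the maximum in $F(x)$. Let $e^x$ be the sum of the corrections for this ladder at levels strictly above $s$. Then $\mu(e^x)\le8m\omega p_s$, so $\nu_x(e^x)\le\delta$. Define
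$$L^x_i=\begin{cases}(L_s\cup X)+2^i\delta+e^x&\text{if }i<s,\\ L_{s+1}+e^x&\text{if }i=s,\\ L_i+e^x&\text{if }s<i\le S.\end{cases}$$

This is a ladder. The size bounds in (2) hold because $|X|\le m$. The only domination in (2) that needs checking is between levels $s-1$ and $s$, where
$$L^x_{s-1}+2^{s-1}\delta\ \succeq\ L_s+2^s\delta+e^x\ \succeq\ L^x_s .$$
Each $L_i^x$ dominates some list of $\mathcal L$ and every plane in $X$. When $i=s=S$, the latter holds because the members of $L_S+4$ are at least $2$.

We have $L_s(\nu_x)=\nu_x(\ell_x)$. Using (6) if $s\ge1$, and (2) if $s=0$, we obtain
$$L_0^x(\nu_x)\le\nu_x(\ell_x)+2\delta. \tag{7}$$

Let $\mathcal L'$ consist of the old ladders shifted by $e_0$, together with the at most $m$ new ladders. Every list in $\mathcal L'$ dominates $X$ and some list of $\mathcal L$.

**Step 3: a common correction.** Put $q'=q\omega^{S+3}$ and $p'=q'|\Sigma|=\omega^2p_S$. Choose $\eta\in(0,p']$ with $4/\eta$ an integer, and let
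$$\mathcal C=\{c\in[0,4]^\Omega:\ \mu(c)\le p/4\}.$$
Given $c\in\mathcal C$, form $c_i$ for each group $\Sigma_i$ by unbiased randomized rounding of each coordinate of $c$ to a neighboring multiple of $\eta$. All roundings are independent, across both coordinates and groups.

The induction hypothesis applies to $\Sigma_i$ with parameters $H-1$ and $q'$ and the ladders $\mathcal L'+c_i$. Indeed, the list in the hypothesis now has value at $\mu$ at most
$$1-p+p/4+p/4+\eta\le1-p' .$$
For every group and every possible value of $c_i$, fix one outcome of the induction hypothesis, with correction $e_i$.

Replace $e_i$ by $\min\{e_i,4-c_i\}$. This preserves (a), because planes are at most $2$ and the members of lists in $\mathcal L'$ are at least $-2$. We always have $\sum_i\mu(e_i)\le p'$.

The function
$$h(c)=\sum_i\mathbb E[e_i]-\delta\ \in\mathbb R^\Omega$$
is continuous on $\mathcal C$, since the rounding probabilities are continuous. Apply Brouwer's theorem to the map that sends $c$ to the Euclidean projection of $c+h(c)$ onto $\mathcal C$. It yields $c\in\mathcal C$ with
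$$\mu\big(h(c)\,(c'-c)\big)\le0\quad\text{for all }c'\in\mathcal C .$$
Taking $c'=0$ gives
$$\mu(c)\le4p'/\delta<p/4. \tag{8}$$
So wherever $c(v)<4$, we can increase $c(v)$ slightly and stay in $\mathcal C$. This shows that $h(c)(v)\le0$ at such points. Wherever $c(v)=4$, we have $c_i(v)=4$ and $e_i(v)=0$. In both cases,
$$\sum_i\mathbb E[e_i(v)]\le\delta\quad\text{for every }v\in\Omega. \tag{9}$$

**Step 4: combining the groups.** Use this $c$, draw the roundings, and give each group its corresponding answers. Put $e^*=c+\eta+\sum_ie_i$. By (8),
$$\mu(e^*)\le6p'/\delta\le\delta p_S .$$
For every list $L$ in $\mathcal L'$, the list $L+e^*$ dominates the planes of the batch and of all groups. Thus $e=e_0+e^*$ proves (a).

Give a batch query $x$ the witness $(L_0^x+e^*,\nu_x)$. It satisfies (b). Since $\nu_x\in\mathcal P(p_S)$, we have $\nu_x(e^*)\le\delta$. By (7), its slack is at most $3\delta$.

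Now consider a query answered within group $i$, with witness $(W,\nu)$ from the induction hypothesis. Replace $W$ by
$$W'=W+\eta+\sum_{j\ne i}e_j .$$
We know that $W\succeq L+c_i$ for some list $L$ in $\mathcal L'$. So $W'$ dominates $X$ and some list of $\mathcal L$, as well as the planes of group $i$. For $j\ne i$ we have $c_j\le c_i+\eta$. Hence $W'\succeq L+c_j+e_j$, which dominates the planes of group $j$. Since $q'\omega^{(S+3)(H-1)}=q\omega^{(S+3)H}$, this proves (b).

The measure $\nu$ depends only on $c_i$, so it is independent of the corrections $e_j$ with $j\ne i$. By (9), the expected increase in slack is at most $\eta+\delta\le2\delta$. The slacks within each group previously averaged at most $3\delta(H-1)$. The expected total slack is therefore at most $3\delta HN|\Sigma|$, and some outcome of the roundings satisfies (c). ∎

### A.5 Proof of Lemma 9

For $u\in W$, put $T_u=u-\ell+4$. Then $T_u\ge0$ and $\nu(T_u)\le4+\theta$.

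Let $\mathcal N$ be the set of nonnegative vectors $(\lambda_u)_{u\in W}$ whose entries are multiples of $\delta/|W|$ and sum to at most $1+\delta$. Then $|\mathcal N|\le(3d/\delta)^{|W|}\le\delta^{-2|W|}$.

For $\lambda\in\mathcal N$, the function $\sum_u\lambda_uT_u$ has $\nu$-mean at most $4+\theta+5\delta$. By Markov's inequality, the set
$$A_\lambda=\Big\{v:\ \sum_u\lambda_uT_u(v)\le4+\theta+6\delta\Big\}$$
has $\nu(A_\lambda)\ge\delta/5$. Hence $\mu(A_\lambda)\ge\delta p_*/5$.

We use concentration on the cube [Tal95, Proposition 2.1.1]: the Hamming distance from $\sigma$ to a nonempty set $A$ is at least $t$ with probability at most $e^{-t^2/n}/\mu(A)$. Take $t=n/4$ and a union bound over $\mathcal N$. Except with the probability stated in the lemma, every $A_\lambda$ meets
$$U=\{v\in\Omega:\ \langle v,\sigma\rangle\ge1/2\}.$$

Every probability vector $\lambda$ can be rounded up to a member of $\mathcal N$. Since $T_u\ge0$, every such $\lambda$ has a point $v\in U$ with $\sum_u\lambda_uT_u(v)\le4+\theta+6\delta$. By the minimax theorem, some probability measure $\nu'$ on $U$ satisfies
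$$W(\nu')\le\nu'(\ell)+\theta+6\delta .$$
Let $a$ be the mean of $\nu'$. Then $\|a\|\le1$ and $\langle a,\sigma\rangle\ge1/2$. Every affine $\ell'$ dominated by $W$ satisfies $\ell'(a)=\nu'(\ell')\le W(\nu')\le\ell(a)+\theta+6\delta$. ∎
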